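# Reaching a rare blocking state in linear time with three Fleming-Viot particles and a fast second queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a Fleming-Viot particle system with a fixed absorption set can accelerate the search for a rare reward. We consider a queue of capacity $K$ with unknown rates in $[\alpha,1]$, run alongside an independent and sufficiently fast $M/M/1/L$ queue of load different from 1, with $L$ of order $1+\log(1/\alpha)$. We construct an absorption set for which three particles reach blocking after $O(K)$ transitions on average and spend a fraction of time there that is bounded below uniformly in $K$. Yet the quasi-stationary probability of blocking is at most the square of the stationary one. The same holds for each larger fixed number of particles, except possibly for finitely many loads of the second queue. Conversely, for an $M/M/1/K$ queue of load $\rho<1$ started empty, two particles need exponential time whatever the absorption set. The logarithmic size of the second queue is also necessary, among absorption sets with connected complement and bounded mean absorption time.

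**Keywords:** Fleming-Viot, rare rewards, absorption set, queues, lower bounds

## 1. Introduction

A reinforcement learning agent cannot learn from a reward that it never observes. In queuing applications the reward is often tied to blocking, whose probability is exponentially small in the buffer size $K$. Mastropietro et al. (2022) address this with the Fleming-Viot particle system (FV). They fix a set $\mathcal A$ of uninformative states and simulate $N$ copies of the environment. A copy that enters $\mathcal A$ is restarted from the position of another.

In their Section 3.4 they estimate the chance of a signal by the quasi-stationary probability of the rewarding states, which describes the limit $N\to\infty$. For an $M/M/1/K$ queue of load $\rho<1$ absorbed at 0, this replaces $\rho^K$ by $\rho^{K/2}$, up to polynomial factors. They leave a rigorous analysis of this chance open, and name multi-class queues and the choice of $\mathcal A$ as future work.

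In this paper we show that a second, sufficiently fast job class can remove the exponential cost altogether. The two queues are independent and the environment is reversible. The particle dynamics are unchanged. We choose $\mathcal A$ once, so that its complement is a narrow winding track. Each repetition of a small asymmetric pattern along the track multiplies the odds of moving forward by a factor $g>1$. The windings allow enough repetitions per level of the first queue to overcome any prescribed drift.

For the $M/M/1/K$ queue and this single absorption set, the long-run probability that a given particle is in a blocking state is as follows.

| $N=2$ | $N=3$ | $N\to\infty$ |
|---|---|---|
| $O(K\rho^K)$ | at least $c>0$, for all $K$ | at most $\rho^{2K}$ |

The gain is therefore an effect of the finite population, which the quasi-stationary distribution does not detect.

### Related work and contribution

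Garcia et al. (2026) prove exponential gains for an idealisation of FV in which a random walk is restarted from its quasi-stationary distribution. Brunet and Derrida (2026) study finite-$N$ corrections for the biased walk absorbed at the origin. Multilevel splitting attains polynomial cost in suitable models (Glasserman et al., 1999), but it explicitly favours trajectories that cross successive levels. Our question is what a fixed absorption set can achieve.

The closest work is by Lin and Lu (2026a). For reversible motion with soft killing, they show that the ancestral current vanishes with two particles. On a triangle with generic killing rates, they show that it is non-zero for every $N\ge3$. Lin and Lu (2026b) use the displacement caused by periodic killing and absorbing holes to obtain explosion of Brownian FV systems. The existence of directed motion, and the threshold between two and three particles, are thus due to them. Our two-particle bound rests on an invariant measure found by Kwaśnicki (2023).

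Finding a rare reward takes more than a non-zero current. The current must beat an arbitrarily strong and unknown drift over $K$ levels, and the only available tool is to declare states of the given model absorbing. Our main contribution, Theorem 5, achieves this in the two-queue model. To our knowledge it is the first linear-time guarantee for FV at an exponentially rare state of a reversible queuing system. Theorem 2 gives a converse for reversible chains: for fixed $N$, bounded rates and bounded mean absorption time, the boost is at most exponential in the number of non-absorbing states. The construction attains this bound up to a constant in the exponent.

Section 2 sets out the model and Section 3 the tools. Section 4 gives the construction and Section 5 the lower bounds. Proofs are in the appendices.

## 2. Problem description

Fix a policy. The environment is then an irreducible continuous-time Markov chain on a finite set $\mathcal S$, with jump rates $q$ and stationary distribution $p$. Let $\mathcal A$ be a non-empty proper subset of $\mathcal S$ and $T_{\mathcal K}$ its hitting time. Rewards are collected on a set $\mathcal C\subset\mathcal A^c$.

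The FV system $\xi_t\in(\mathcal A^c)^N$ has $N\ge2$ particles that jump independently with rates $q$. A particle that jumps into $\mathcal A$ is at once *relocated* to the position of a uniformly chosen other particle.

We call $\mathcal A^c$ *connected* if its states communicate without leaving it. In that case $\xi_t$ has a unique stationary law $\sigma$, which is exchangeable. Its one-particle marginal $m_N$ converges to the quasi-stationary distribution $\nu_Q$ as $N\to\infty$ (Asselah et al., 2011).

**The two-queue model.** The state is $(x,y)\in\{0,\dots,K\}\times\{0,\dots,L\}$, and the coordinates are independent.

- The first queue has arrival rate $\varepsilon\lambda_x$ for $x<K$ and service rate $\varepsilon\mu_x$ for $x>0$. Here $0<\varepsilon\le1$, and the $\lambda_x,\mu_x\in[\alpha,1]$ are unknown.
- The second queue has arrival rate $a$ and service rate $b$, with $a+b=1$. Its load is $r=a/b\in(0,\infty)$.

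The second queue may be another job class, or the learner may simulate it. We call $\{x\}\times\{0,\dots,L\}$ *column* $x$. The blocking probability $p_K$ is the stationary probability of column $K$, and $\tau$ is the first time a particle occupies that column.

## 3. Methodology

### 3.1 A balance equation

Give the particles distinct colours, and let a relocated particle take the colour of the particle it joins. Eventually one colour remains. Let $v(\xi)$ be the probability, starting from $\xi$, that it is the colour of particle 1. For $z,z'\in\mathcal A^c$ put
$$J(z,z')=N\sum_{\zeta\in(\mathcal A^c)^{N-1}}\sigma(z,\zeta)\,v(z',\zeta).$$
The product $qJ$ is an ancestral flux of the kind studied by Lin and Lu (2026a).

**Proposition 1** *If $\mathcal A^c$ is connected, then for every $z\in\mathcal A^c$,*
$$\sum_{z'\in\mathcal A^c\setminus\{z\}}q(z,z')J(z,z')=\sum_{z'\in\mathcal A^c\setminus\{z\}}q(z',z)J(z',z).$$

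### 3.2 Bound on the boost

**Theorem 2** *Suppose that the chain is reversible and $\mathcal A^c$ is connected. Let $\Lambda$ bound the total jump rate from every state, and let $T^*=\max_{z\in\mathcal A^c}\mathbb E_zT_{\mathcal K}$. Then for every $\mathcal C\subset\mathcal A^c$,*
$$m_N(\mathcal C)\le\big(2Ne^{2\Lambda T^*}\big)^{N|\mathcal A^c|}\,\frac{p(\mathcal C)}{p(\mathcal A^c)}.$$

The prefactor does not involve the smallest jump rate. Both results are proved in Appendix A.

### 3.3 Tracks

We now work in the two-queue model. A *track* is a sequence of *cells* $R_i=\{x_i\}\times I_i$, $0\le i\le\ell$, with $\ell\ge 1$, such that:

- each $I_i\subset\{1,\dots,L-1\}$ is an interval of at most five points;
- $|x_{i+1}-x_i|=1$ and $I_i\cap I_{i+1}\ne\emptyset$;
- non-consecutive cells are at lattice distance at least 2.

The absorption set is the complement of the track. The FV generator is $\mathcal L=\mathcal L_0+\varepsilon\mathcal L_1$, where $\mathcal L_0$ contains the jumps of the second queue and $\varepsilon\mathcal L_1$ those of the first. Each includes the relocations it causes.

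Under $\mathcal L_0$ the particles eventually gather in one cell. If its interval is $I$, their heights then have a unique stationary law $\sigma_I$. For overlapping intervals $I,I'$ define
$$w(I,I')=N\sum_{\eta\in I^N:\ \eta(1)\in I'}\sigma_I(\eta)\,W_{I,I'}(\eta),\qquad \omega(I,I')=\frac{w(I,I')}{w(I',I)}.$$
To define $W_{I,I'}(\eta)$, give the particles heights $\eta$, place particle 1 in a cell with interval $I'$, and place the others in a different cell with interval $I$. Then $W_{I,I'}(\eta)$ is the probability under $\mathcal L_0$ that they all gather in the cell where particle 1 started.

The numbers $w$ are positive and invariant under a common translation of $I$ and $I'$. For given $N$ and $r$ they therefore take finitely many values. Write $q_1(x,x+1)=\lambda_x$ and $q_1(x,x-1)=\mu_x$, and set
$$\kappa_i^\pm=q_1(x_i,x_{i\pm1})\,w(I_i,I_{i\pm1}),\qquad\kappa_0^-=\kappa_\ell^+=0.$$
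These are the rates at which the whole population changes cell in the rare-mutation limit (compare Fudenberg and Imhof, 2006). We need a statement for fixed $\varepsilon$ that is uniform in the length of the track. Let $E$ be the set of configurations with a particle in $R_\ell$.

**Proposition 3** *Suppose that*
$$\sum_{j=0}^{i}\ \prod_{l=j}^{i-1}\frac{\kappa^-_{l+1}}{\kappa^+_l}\le B\qquad\text{for all }i<\ell.\tag{1}$$
*There are $\varepsilon_0,C>0$, depending only on $N,r,\alpha,B$, such that for each $\varepsilon\le\varepsilon_0$ some function $F$ satisfies*
$$|F|\le C\ell,\qquad \mathcal LF\le\varepsilon\big(-\tfrac12+C\,\mathbf 1_E\big).\tag{2}$$

The proof is in Appendix B.

### 3.4 The gain of one pattern

The population can climb one level of the second queue through the intervals $\{j\},\{j,j+1\},\{j+1\}$. It can descend one level by passing from $\{j+1,j+2\}$ to $\{j,j+1\}$. The next result shows that the factors of these two moves do not cancel. Define
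$$g_N(r)=\frac1r\,\omega(\{0\},\{0,1\})\,\omega(\{0,1\},\{1\}).$$

**Proposition 4** *For $N\ge2$ we have $\omega(\{1,2\},\{0,1\})=1/r$ and $g_N(1/r)=1/g_N(r)$. For $N\ge3$ the set $\mathcal E_N=\{r>0:g_N(r)=1\}$ is finite, and $\mathcal E_3=\{1\}$.*

The proof, which includes a formula for $g_3$, is in Appendix C.

## 4. Application to queuing systems

### 4.1 The absorption set

Let $r\notin\mathcal E_N$. Replacing $y$ by $L-y$ replaces $r$ by $1/r$, so we may assume $g_N(r)>1$. Fix $M\ge8$ and $L\ge M+1$. For $k\ge0$, *block* $k$ consists of the following cells, in order, where the column is $x=12k+c$.

| Part | $c$ | Interval |
|---|---|---|
| foot | $0$ | $\{1,2,3\}$ |
| ascent | $1,2,\dots,2M-1$ | $\{j\}$ if $c=2j-1$; $\{j,j+1\}$ if $c=2j$ |
| summit | $2M$ | $\{M-3,\dots,M\}$ |
| descent | $2M-1,2M-2,\dots,13$ | $\{\lfloor c/2\rfloor-3,\lfloor c/2\rfloor-2\}$ |

Concatenate the blocks, enlarge the very first foot to $\{1,\dots,5\}$, and stop at the first cell in column $K$. Let $\mathcal C$ be this last cell, and let $\mathcal A$ be the complement of all the cells.

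```
y=10  ..................###.........###
      ................###.#.......###.#
      ..............###...#.....###...#
      ............###...###...###...###
      ..........###...####..###...####.
      #.......###...####..###...####...
      #.....###....###..###....###.....
      #...###.....##..###.....##.......
      #.###.......#.###.......#........
y=1   ###.........###.........#........
      x=0         x=12        x=24
```

Figure 1: The first two blocks and the next foot for $M=10$, marked by `#`.

### 4.2 Reaching the blocking states

**Theorem 5** *Let $N\ge3$, $r\notin\mathcal E_N$ and $\alpha\in(0,1]$. There are an integer $M\le C_0(N,r)(1+\log(1/\alpha))$ and constants $\varepsilon_0,c,C>0$, all depending only on $N,r,\alpha$, with the following property. For all $K\ge1$, $L\ge M+1$, $\varepsilon\le\varepsilon_0$ and $\lambda_x,\mu_x\in[\alpha,1]$, the absorption set of Section 4.1 satisfies:*

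*(i) $\mathbb E\tau\le CK/\varepsilon$ from every initial configuration;*

*(ii) from every initial configuration and for every $t\ge CK/\varepsilon$, the expected fraction of $[0,t]$ during which $\mathcal C$ is occupied is at least $c$, and moreover $m_N(\mathcal C)\ge c$;*

*(iii) $\nu_Q(\mathcal C)\le(C\varepsilon)^K\le p_K^2$.*

The proof is in Appendix D. By (i), blocking is reached after $O(K)$ first-queue transitions and $O(K/\varepsilon)$ transitions in total, on average. Since $\varepsilon_0$ does not depend on $K$, both counts are linear. From column 0 at least $K$ transitions are needed.

**Remark 6** *Part (i) remains true if all of column $K$ is removed from $\mathcal A$, because the two systems agree until a particle first jumps into that column. The constants are large: for instance $g_3(1/2)=62645/61994\approx1.0105$, so many patterns are needed per block. The theorem determines the order in $K$ and is not a practical tuning rule.*

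### 4.3 Estimating the blocking probability

By (ii) and (iii), the particles do not approximate $\nu_Q$, and we make no claim about the renewal estimator of Mastropietro et al. (2022) on this track. A different estimator, based on the transitions observed in each column, recovers $p_K$.

**Corollary 7** *In the setting of Theorem 5, let $0<\delta\le1/10$. Independent runs of the FV system, all started in column 0, yield an estimator with $\mathbb P(|\hat p_K/p_K-1|\le\delta)\ge3/4$. On average they use $O(K^2/\delta^2)$ first-queue transitions and $O(K^2/(\varepsilon\delta^2))$ transitions in total.*

The estimator is constructed in Appendix E.

## 5. Optimality results

**Theorem 8** *In the two-queue model let $\lambda_x=\rho<1$ and $\mu_x=1$, and fix $r,L,\varepsilon$.*

*(a) Let $N=2$, with both particles started at the same state of column 0. There is $C=C(\rho,r,L,\varepsilon)$ such that for every $K$, every absorption set and every $t\ge0$,*
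$$\mathbb P\big(\xi_t(1)\in\text{column }K\big)\le CK\rho^K,\qquad\mathbb P(\tau\le t)\le C(t+1)K\rho^K.$$

*(b) Fix $N\ge2$ and $T_0,c>0$. Suppose that for arbitrarily large $K$ there is an absorption set with $T^*\le T_0$, whose complement is connected and meets column 0, and for which $m_N(\text{column }K)\ge c$. Then*
$$L+1\ge\frac{\log(1/\rho)}{N(6T_0+\log(2N))}.$$

*(c) Consider any procedure that learns about $\rho$ only by simulating transitions from states of its choice. Suppose that for every $\rho\in[1/2,1)$ it estimates $p_K$ to relative error $\delta\le1/10$ with probability at least $3/4$. Then at $\rho=1/2$ it uses at least $K^2/(72\delta^2)$ first-queue transitions on average.*

The proof is in Appendix F. Part (a) shows that three particles are the minimum in Theorem 5. Part (c) shows that the order $K^2/\delta^2$ in Corollary 7 is optimal when $\alpha\le1/2$.

On a track, five consecutive services of the second queue cause absorption, so $T^*\le5(3/b)^5$ whatever $\rho$ and $K$ are. Part (b) therefore matches the size $L=O(\log(1/\rho))$ given by Theorem 5 with $\alpha=\rho\le1/2$. The same tracks have $O(K\log(1/\rho))$ states and $p(\mathcal C)/p(\mathcal A^c)=O(\rho^K)$. Hence the exponential dependence on $|\mathcal A^c|$ in Theorem 2 cannot be improved.

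## 6. Conclusions and future work

The square-root gain suggested by the quasi-stationary distribution is not the limit of Fleming-Viot exploration. With a suitable fast second queue, three particles and a fixed absorption set reach blocking at a cost of optimal order in $K$. Two particles cannot.

We do not know whether the separation of speeds can be removed, whether $\mathcal E_N=\{1\}$ for every $N\ge3$, or what the best dependence on $N$ and $T^*$ is in Theorem 2. Patterns with a larger gain would be needed for practical use.

## Appendix A. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $v_i(\xi)$ be the probability that the colour of particle $i$ survives. Mark a set $P$ of particles, with marks inherited on relocation. The probability that all particles are eventually marked is $v_P(\xi)=\sum_{i\in P}v_i(\xi)$. This function is harmonic for the Markov chain $(\xi,P)$.

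Put $P(\xi)=\{i:\xi(i)=z\}$ and $\Psi(\xi)=v_{P(\xi)}(\xi)$. A relocation sends $(\xi,P(\xi))$ to a pair of the form $(\xi',P(\xi'))$. A jump of particle $i$ within $\mathcal A^c$ sends it to $(\xi',P(\xi))$. In the latter case $\Psi(\xi')-v_{P(\xi)}(\xi')$ equals $v_i(\xi')$ if the jump enters $z$, equals $-v_i(\xi')$ if it leaves $z$, and is zero otherwise. By harmonicity,
$$\mathcal L\Psi(\xi)=\sum_i\ \sum_{z'\in\mathcal A^c\setminus\{\xi(i)\}}q(\xi(i),z')\,v_i(\xi^{i\to z'})\big(\mathbf 1_{z'=z}-\mathbf 1_{\xi(i)=z}\big),$$
where $\mathcal L$ is the FV generator and $\xi^{i\to z'}$ has particle $i$ moved to $z'$. The claim follows from $\sigma(\mathcal L\Psi)=0$ and exchangeability. ■

**Proof of Theorem 2.** Consider the following event on $[0,2T^*]$. Particle 1 does not jump. Every other particle is absorbed, joins particle 1 at its first absorption, and then does not jump. By Markov's inequality each absorption occurs in time with probability at least $1/2$. Hence, for every $\xi$,
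$$v(\xi)\ge e^{-2\Lambda T^*}\Big(\frac{e^{-2\Lambda T^*}}{2(N-1)}\Big)^{N-1}\ge v_0:=\big(2Ne^{2\Lambda T^*}\big)^{-N}.$$
Thus $J(z,z')=Nm_N(z)\bar v(z,z')$ with $v_0\le\bar v\le1$. By Proposition 1, $m_N$ is stationary for the chain on $\mathcal A^c$ with rates $q\bar v$. By reversibility, $p/p(\mathcal A^c)$ is stationary for the chain on $\mathcal A^c$ with rates $q$.

We compare the two as in O'Cinneide (1993). For a finite irreducible chain, the stationary mass of $z$ is proportional to the sum, over spanning trees directed towards $z$, of the product of the edge rates (Anantharam and Tsoucas, 1989). Replacing $q$ by $q\bar v$ multiplies each product by a number in $[v_0^{|\mathcal A^c|},1]$. Therefore $m_N(z)\le v_0^{-|\mathcal A^c|}p(z)/p(\mathcal A^c)$. ■

## Appendix B. Proof of Proposition 3

We use a perturbed test function (Kurtz, 1973). Constants depend only on $N,r,\alpha,B$ and may change from line to line.

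**The fast dynamics.** Let $u_i(\xi)$ be the probability under $\mathcal L_0$ of gathering in $R_i$, and set $\Pi G=\sum_iu_i\,\sigma_{I_i}(G)$, with $\sigma_{I_i}$ viewed as a law on $R_i^N$. Let $d(\xi)$ be the largest minus the smallest index of an occupied cell.

Under $\mathcal L_0$ no new cell becomes occupied, so $d$ cannot increase. The motion on at most $N$ given cells is, up to relabelling, one of finitely many finite Markov chains. Hence $|G|\le1+d$ implies
$$|e^{t\mathcal L_0}G-\Pi G|\le Ce^{-ct}(1+d).\tag{3}$$

**The leading term.** For $i<\ell$, let $\kappa_i^+e_i$ equal the sum in (1). Then $0<e_i\le C$ and $\kappa_i^+e_i=1+\kappa_i^-e_{i-1}$, with $e_{-1}=0$. Set
$$f(i)=\sum_{l=i}^{\ell-1}e_l,\qquad F_0=\sum_if(i)u_i.$$
Then $\mathcal L_0F_0=0$.

If all particles are in $R_i$, a first-queue jump either moves one of them to $R_{i\pm1}$ or causes a relocation within $R_i$. The definition of $\kappa_i^\pm$ therefore gives
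$$\sigma_{I_i}(\mathcal L_1F_0)=-\kappa_i^+e_i+\kappa_i^-e_{i-1}=-1\qquad(i<\ell).$$
For $i=\ell$ the value is $\kappa_\ell^-e_{\ell-1}\le C$. Since $u_\ell\le\mathbf 1_E$, we obtain
$$\Pi\mathcal L_1F_0\le-1+C\mathbf 1_E.\tag{4}$$

**The corrector.** The value $F_0(\xi)$ is an average of $f$ over the occupied cells. A transition of $\mathcal L_1$ extends the range of occupied indices by at most one, and the total rate of $\mathcal L_1$ is at most $2N$. Thus $|\mathcal L_1F_0|\le C(1+d)$. Define
$$F_1=\int_0^\infty(e^{t\mathcal L_0}-\Pi)(\mathcal L_1F_0+d)\,dt.$$
By (3), $|F_1|\le C(1+d)$, and so $|\mathcal L_1F_1|\le C_1(1+d)$ for some constant $C_1\ge1$. Since $\Pi d=0$,
$$\mathcal L_0F_1=\Pi\mathcal L_1F_0-\mathcal L_1F_0-d.$$
Take $F=F_0+\varepsilon F_1$. For $\varepsilon\le1/(2C_1)$, (4) gives
$$\mathcal LF=\varepsilon\big(\Pi\mathcal L_1F_0-d+\varepsilon\mathcal L_1F_1\big)\le\varepsilon\big(-\tfrac12+C\mathbf 1_E\big).$$
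Finally $|F|\le C\ell$, because $0\le f\le C\ell$ and $d\le\ell$. ■

## Appendix C. Proof of Proposition 4

Call the lower and upper states of a two-point cell $-$ and $+$. Under $\mathcal L_0$:

- a particle at $-$ moves to $+$ at rate $a$ and is absorbed at rate $b$;
- a particle at $+$ moves to $-$ at rate $b$ and is absorbed at rate $a$;
- a particle in a one-point cell is absorbed at rate 1.

When the particles occupy two two-point cells, their signs evolve as an FV system on $\{-,+\}$, and the cell acts as an inherited colour. Hence $w(\{0,1\},\{1,2\})=J(+,-)$ and $w(\{1,2\},\{0,1\})=J(-,+)$. Proposition 1 gives $aJ(-,+)=bJ(+,-)$, which is the first claim.

Now let a two-point cell compete with a one-point cell. Let $h$ be the probability of gathering in the two-point cell, as a function of the signs present there. Let $\sigma$ be the stationary law on $\{-,+\}^N$, and put
$$X_\pm=\sum_{\zeta\in\{-,+\}^{N-1}}\sigma(\pm,\zeta)\,(1-h(\zeta)).$$
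The value of $w$ for entering the two-point cell at $\pm$ is $Nh_\pm$. The value for leaving it from $\pm$ is $NX_\pm$. Therefore
$$g_N=\frac ba\,\frac{h_-}{h_+}\,\frac{X_+}{X_-}.\tag{5}$$
Exchanging $a$ and $b$ exchanges the signs, so $g_N(1/r)=1/g_N(r)$. Since $h$ and $\sigma$ solve finite linear systems, $g_N$ is a rational function of $r$.

**Three particles.** Conditioning on the first transition gives
$$2h_-=ah_++h_{--},\qquad(2+a)h_{--}=1+2ah_{-+}+bh_-,$$
$$6h_{-+}=2+(1+b)h_{--}+(1+a)h_{++}+ah_-+bh_+.$$
Two more equations follow from the first line by exchanging $a\leftrightarrow b$ and $-\leftrightarrow+$. With $\gamma=ab$ and $Z=45-21\gamma+8\gamma^2$, the solution is
$$Zh_-=15+12a+8\gamma,\qquad Zh_{--}=30+9a+4\gamma-8a\gamma,\qquad Zh_{-+}=36-6\gamma,$$
together with the exchanged formulas.

Detailed balance (see also Cloez and Thai, 2016) shows that an ordered configuration with $0,1,2,3$ plus signs has $\sigma$-mass proportional to
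$$b(1+b),\qquad ab(1+b),\qquad ab(1+a),\qquad a(1+a),$$
respectively. Put $Y(u)=30-35\gamma-8\gamma^2+u(24-32\gamma)$. Using $a^2=a-\gamma$,
$$X_-\propto b\big[(1+b)(1-h_{--})+2a(1+b)(1-h_{-+})+a(1+a)(1-h_{++})\big]=\frac{b(1-\gamma)Y(a)}{Z}.$$
Likewise $X_+\propto a(1-\gamma)Y(b)/Z$, with the same constant. Thus
$$g_3=\frac{(15+12a+8\gamma)\,Y(b)}{(15+12b+8\gamma)\,Y(a)}.$$
The numerator minus the denominator is $4\gamma(33-40\gamma)(b-a)$. Since $0<\gamma\le1/4$, this vanishes only at $r=1$.

**Four or more particles.** It suffices to show that the rational function $g_N$ is not constant. Put $n=N-1$, $a=(1-\theta)/2$ and $b=(1+\theta)/2$. A particle of sign $s$ then flips at rate $(1+\theta s)/2$ and is absorbed at rate $(1-\theta s)/2$.

Let $k$ be the number of particles in the two-point cell and $S$ the sum of their signs. At $\theta=0$, $k$ increases at rate $k(N-k)/n$ and decreases at half that rate. So $h=H_k$ depends only on $k$, and $\Delta_k=H_k-H_{k-1}$ satisfies $\Delta_{k+1}=\Delta_k/2$.

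The derivative of $h$ at $\theta=0$ is the unique solution of the differentiated harmonic equations that vanishes at $k=0$ and $k=N$. A function of the form $A_kS$, with $A_0=A_N=0$, solves these equations if for $1\le k\le n$
$$-A_k+\frac{N-k}{n}\Big[\tfrac12\Delta_k+\tfrac12\big((k-1)A_{k-1}-kA_k\big)+(k+1)A_{k+1}-kA_k\Big]=0.$$
The term $-A_k$ comes from flips. The bracket collects the derivative of the absorption rates, departures from the cell, and arrivals to it. Relocations within the cell contribute zero in total. Writing $kA_k=\beta_k\Delta_k$, the system becomes
$$\Big(3+\frac{2n}{k(N-k)}\Big)\beta_k-2\beta_{k-1}-\beta_{k+1}=1,\qquad\beta_0=\beta_N=0.\tag{6}$$
Its matrix is irreducible and strictly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. It therefore has an inverse with positive entries. In particular (6) has a solution, and
$$h_\pm=\Delta_1(1\pm\theta\beta_1)+O(\theta^2).$$

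Stationarity of $\sigma$, applied to $s_1s_2$ at $\theta=0$, gives $-2\sigma(s_1s_2)+(1-\sigma(s_1s_2))/n=0$. So $\sigma(s_1s_2)=1/(2n+1)+O(\theta)$. Applied to $s_1$, it gives
$$\sigma(s_1)=-\theta+\tfrac\theta2\big(1-\sigma(s_1s_2)\big)=-\theta\,\frac{n+1}{2n+1}+O(\theta^2).$$
Moreover $1-h(s_2,\dots,s_N)=\Delta_N\big(1-\frac{2\theta\beta_n}{n}\sum_{i\ge2}s_i\big)+O(\theta^2)$. Multiplying by $(1\pm s_1)/2$ and averaging,
$$X_\pm=\frac{\Delta_N}{2}\Big(1\mp\theta\,\frac{n+1+2\beta_n}{2n+1}\Big)+O(\theta^2).$$
Substitution in (5) yields
$$\log g_N=\frac{2\theta}{2n+1}\big[n-(2n+1)\beta_1-2\beta_n\big]+O(\theta^2).\tag{7}$$

For $N=4$, the solution of (6) is $(53,80,69)/185$, and the bracket in (7) equals $46/185$.

For $N\ge5$ we use two comparison vectors, both set to zero at $k=0$ and $k=N$. Inserting $k/3$ in the left side of (6) gives at least $\frac13+\frac{2n}{3(N-k)}\ge1$, with strict inequality for $k>1$. Hence $\beta_1<1/3$. Inserting $k(N-k)/(N+3)$ gives $1+\frac{2(n-k)}{N+3}\ge1$. Hence $\beta_n\le n/(n+4)$. The bracket in (7) is therefore strictly larger than
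$$\frac{n-1}{3}-\frac{2n}{n+4}=\frac{(n-4)(n+1)}{3(n+4)}\ge0.$$
In both cases $g_N$ is not constant. ■

## Appendix D. Proof of Theorem 5

**The cells form a track.** By inspection, consecutive cells lie in adjacent columns and have overlapping intervals. To separate the other pairs, note that $x-2y$ changes by at most 2 along a lattice edge. Its values lie in the following ranges.

| Ascent $k$ | Summit $k$ | Descent $k$ | Foot $k+1$ |
|---|---|---|---|
| $12k+[-2,0]$ | $12k+[0,6]$ | $12k+[4,7]$ | $12k+[6,10]$ |

Call the ascents and descents *lanes*. The ranges of distinct lanes are at distance at least 3, and each lane has one cell per column. By the table, a summit or foot can touch only the two lanes it joins. Both lanes lie strictly on one side of its column, so it touches only their end cells.

Summits have $y\ge5$, while feet other than the first have $y\le3$. Two summits, or two feet, are at least 12 columns apart. Finally, columns 0 and 1 contain only $R_0$ and $R_1$, so the enlarged first foot creates no further contact.

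A block has fewer than $4M$ cells, so $K\le\ell\le4MK$.

**Condition (1).** Consider the product of
$$\frac{\kappa_l^+}{\kappa_{l+1}^-}=\frac{q_1(x_l,x_{l+1})}{q_1(x_{l+1},x_l)}\,\omega(I_l,I_{l+1})$$
over the steps from foot $k\ge1$ to foot $k+1$. The first factors telescope to $\prod_{x=12k}^{12k+11}\lambda_x/\mu_{x+1}\ge\alpha^{12}$.

Write $g=g_N(r)>1$. Among the factors $\omega$, the ascent contributes $(rg)^{M-1}$. The descent contributes $r^{-(M-7)}$, by Proposition 4 and $\omega(I,I)=1$. The four steps that involve a foot or the summit contribute a constant independent of $M$. The whole product is therefore at least $\omega_*\alpha^{12}g^M$, with $\omega_*=\omega_*(N,r)>0$.

Let $M\ge8$ be the least integer for which this is at least 2. Then $M\le C_0(1+\log(1/\alpha))$. Any stretch of the track consists of such complete blocks and at most $12M$ other steps. Each single ratio is bounded above and below in terms of $N,r,\alpha$. So the product in (1) is at most $C\,2^{-(i-j)/(4M)}$, and (1) holds with $B=B(N,r,\alpha)$.

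**Parts (i) and (ii).** Dynkin's formula and (2) give, for every bounded stopping time $T$,
$$\mathbb ET\le\frac{CK}{\varepsilon}+C\,\mathbb E\int_0^T\mathbf 1_E(\xi_s)\,ds.\tag{8}$$
Taking $T=\tau\wedge t$ and letting $t\to\infty$ proves (i). Taking $T=t\ge2CK/\varepsilon$ proves the first claim of (ii). Letting $t\to\infty$ gives $Nm_N(\mathcal C)\ge\sigma(E)\ge1/C$.

**Part (iii).** Let $Q=Q_0+\varepsilon Q_1$ be the generator of one particle killed on $\mathcal A$, split by queue. Then $\nu_QQ=-\vartheta\nu_Q$ for some $\vartheta>0$.

Let $\psi_i$ be the positive right eigenvector of $Q_0$ on $R_i$, extended by zero and scaled so that $c\le\psi_i\le1$ on $R_i$. Its eigenvalue is $-\vartheta_i$, where
$$\vartheta_i=1-2\sqrt{ab}\,\cos\frac{\pi}{|I_i|+1}.$$
We have
$$(\vartheta_i-\vartheta)\,\nu_Q(\psi_i)=\varepsilon\,\nu_Q(Q_1\psi_i),\qquad-2\psi_i\le Q_1\psi_i\le\mathbf 1_{R_{i-1}\cup R_{i+1}},$$
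with $R_{-1}=R_{\ell+1}=\emptyset$. The case $i=0$ gives $\vartheta\le\vartheta_0+2\varepsilon$.

Only $R_0$ has five points. So for small $\varepsilon$ we have $\vartheta_i-\vartheta\ge c$ for every $i\ge1$, and
$$\nu_Q(R_i)\le C\varepsilon\big(\nu_Q(R_{i-1})+\nu_Q(R_{i+1})\big).$$
If $C\varepsilon\le1/2$, backward induction from $i=\ell$ gives $\nu_Q(R_i)\le2C\varepsilon\,\nu_Q(R_{i-1})$. Thus $\nu_Q(\mathcal C)\le(2C\varepsilon)^K$. Since $p_K\ge\alpha^K/(K+1)\ge(\alpha/2)^K$, decreasing $\varepsilon_0$ gives the last inequality in (iii). ■

## Appendix E. Proof of Corollary 7

A *run* starts in $R_0$ and ends at the first first-queue service in column $K$. The *exposure* of a column is the time spent in it, summed over the particles.

Generate the first-queue jumps from independent Poisson processes, one for the arrivals and one for the services of each column. Read each process at the current exposure of its column, and assign each point to a uniformly chosen particle in that column. Jumps that cause absorption are counted too.

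For $x<K$, let $U_x$ be the exposure at the first arrival in column $x$, and let $D_x$ be the number of earlier services there. Let $U_K$ be the exposure of column $K$ at the end of the run. All these variables are observed, because the rightmost particle advances only through arrivals. Variables from different columns are independent, because they depend on different Poisson processes.

For $x<K$, $U_x$ is exponential with mean $1/(\varepsilon\lambda_x)$. For $0<x<K$, $D_x$ is geometric with mean $\mu_x/\lambda_x$. Finally, $U_K$ is exponential with mean $1/(\varepsilon\mu_K)$. Each has relative variance (variance divided by squared mean) at most $2/\alpha$.

Let bars denote averages over $n$ independent runs, and put
$$\hat Z=\sum_{x<K}\bar U_x\prod_{x<x'<K}\bar D_{x'},\qquad\hat p_K=\frac{\bar U_K}{\bar U_K+\hat Z}.$$
Detailed balance for the first queue gives $p_K=\mathbb EU_K/(\mathbb EU_K+\mathbb E\hat Z)$.

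Each summand of $\hat Z$ is a product of at most $K$ independent factors. Its relative variance is therefore at most $e^{2K/(\alpha n)}-1$. By Minkowski's inequality the same bound holds for $\hat Z$.

Take $n=\lceil288K/(\alpha\delta^2)\rceil$. By Chebyshev's inequality, each of $\hat Z$ and $\bar U_K$ has relative error above $\delta/3$ with probability at most $1/8$. Outside these two events, $|\hat p_K/p_K-1|\le\delta$.

During a run the time spent in $E$ is at most $U_K$. By (8), the mean duration of a run is $O(K/\varepsilon)$. Transitions occur at total rate at most $3N$, and first-queue transitions at rate at most $2N\varepsilon$. Multiplying by $n$ gives the stated costs. ■

## Appendix F. Proof of Theorem 8

**(a)** Let $Q$ be the killed generator, $G=(-Q)^{-1}$ its Green function, and $V=-Q\mathbf 1$ the absorption rate. Following Kwaśnicki (2023), consider the measure $\chi(u,u')=p(u)G(u,u')$, which is symmetric by reversibility.

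This measure is invariant for two particles. Indeed, the killed motion of each particle contributes $-p(u)\mathbf 1_{u=u'}$ to $(\chi\mathcal L)(u,u')$. Relocations contribute $2p(u)(GV)(u)\mathbf 1_{u=u'}$, and $GV=\mathbf 1$.

Starting from $(z,z)$, the law of $\xi_t$ is therefore at most $\chi/\chi(z,z)$. Summing over the second particle,
$$\mathbb P(\xi_t(1)=u)\le\frac{p(u)\,\mathbb E_uT_{\mathcal K}}{p(z)\,G(z,z)}.$$
Let $H_z$ be the hitting time of $z$ for the chain without absorption. Then $\mathbb E_uT_{\mathcal K}\le\mathbb E_uH_z+\mathbb E_zT_{\mathcal K}$ and $G(z,z)\ge1/3$. Also
$$\mathbb E_zT_{\mathcal K}=\sum_u\frac{p(u)G(u,z)}{p(z)}\le\frac{G(z,z)}{p(z)}.$$
This gives a bound that does not involve $\mathcal A$:
$$\mathbb P(\xi_t(1)=u)\le\frac{p(u)}{p(z)}\Big(3\,\mathbb E_uH_z+\frac1{p(z)}\Big).\tag{9}$$

For $z$ in column 0, $p(z)$ is bounded below uniformly in $K$, so the mean return time to $z$ is bounded. An excursion from $z$ goes straight to any other given state $z'$ of column 0 with probability bounded below. Hence $\mathbb E_{z'}H_z\le C$. Column 0 is reached from any state in mean time at most $K/(\varepsilon(1-\rho))$, so $\mathbb E_uH_z\le CK$.

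Summing (9) over column $K$ and using $p_K\le\rho^K$ proves the first bound. A particle that reaches column $K$ stays there for a unit of time with probability at least $e^{-3}$. Integrating the first bound over $[0,t+1]$, for both particles, proves the second.

**(b)** Apply Theorem 2 with $\Lambda=3$ and $|\mathcal A^c|\le(K+1)(L+1)$. Since $\mathcal A^c$ meets column 0, $p(\mathcal A^c)$ is bounded below uniformly in $K$. Thus
$$c\le C\rho^K\exp\big(N(6T_0+\log(2N))(K+1)(L+1)\big).$$
Take logarithms, divide by $K$ and let $K\to\infty$.

**(c)** We use the standard two-point argument. Compare $\rho=1/2$ with $\rho'=e^\theta/2<1$, where $\theta=6\delta/K$. The derivative of $\log p_K$ with respect to $\log\rho$ is $K$ minus the mean queue length, which is at least $K/2$ for $\rho\le1$. The two blocking probabilities therefore differ by a factor of at least $e^{3\delta}>(1+\delta)/(1-\delta)$.

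The procedure thus distinguishes the two models with both error probabilities at most $1/4$. By the data processing inequality, the relative entropy of its observations under $\rho$ with respect to $\rho'$ is at least $\frac12\log3>\frac12$.

This entropy equals the expected number of simulated first-queue arrivals under $\rho$, multiplied by $e^\theta-1-\theta\le\theta^2$. The expected number of arrivals is therefore at least $1/(2\theta^2)=K^2/(72\delta^2)$. ■
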